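# Edge bounds and the discreteness theorem for the matchable set polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cunningham and Green-Krótki proved that every point $y$ of the matchable set polytope is the degree sequence of a point $z$ of the matching polytope such that $2z$ is integral relative to $y$. We study what replaces the factor 2 when $z$ must also obey bounds on the edges of a fixed graph $K$. For vertices of the resulting polytopes, the worst factor over all supergraphs of $K$ is polynomially related to the least number of matchable sets of a graph $K-v$. It equals this number up to a factor exponential in the vertex cover number of $K$, and it is 2 exactly when $K$ has no two disjoint edges. Even if only one discrete point is required, the factor 2 fails for three disjoint edges, and no constant suffices for bounds at three vertices.

*Keywords:* Matching polytope; Matchable set; Degree sequence; Half-integrality; Factor-critical graph

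## 1. Introduction

Let $P=P(G)$ be the convex hull of the incidence vectors of the matchings of a graph $G=(V,E)$, and let $M$ be the incidence matrix of $G$. A set of vertices is *matchable* if it is the set covered by some matching. The matchable set polytope of Balas and Pulleyblank (1989) is $Q=\{Mz:z\in P\}$. Cunningham and Green-Krótki (1994) solved the separation problem for $Q$ by augmenting paths and scaling. Their scaling rests on discreteness properties, including the following one (their Theorem 1.5).

**Theorem 1.1** (Cunningham–Green-Krótki). *Each $y\in Q$ equals $Mz$ for some $z\in P$ such that all entries of $2z$ lie in the additive group generated by $1$ and the entries of $y$.*

For bipartite graphs, total unimodularity gives the same conclusion without the factor 2, even with arbitrary bounds on the variables $z_e$. This paper shows how far Theorem 1.1 extends to such bounds in general graphs.

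We write $z(J)$ for $\sum_{e\in J}z_e$, $\chi^J$ for the incidence vector of $J$, and $\gamma(S)$ for the set of edges with both ends in $S$. By Edmonds (1965), $P$ is defined by $z\ge0$, $Mz\le1$, and $z(\gamma(S))\le\frac12(|S|-1)$ for all odd sets $S\subseteq V$.

Fix a simple graph $K$. An *instance for $K$* consists of a graph $G\supseteq K$, a vector $y\in\mathbb R^V$, and vectors $\ell,u\in\mathbb R^{E(K)}$. It defines the polytope

$$F=\{z\in P(G):\ Mz=y,\ \ \ell_e\le z_e\le u_e\ \text{ for } e\in E(K)\}.$$

Let $\Gamma$ be the additive group generated by $1$ and the entries of $y,\ell,u$. The *factor* of $z\in F$ is the least positive integer $q$ with $qz\in\Gamma^E$, or $\infty$ if there is none. We consider two quantities.

- $\varphi(K)$ is the supremum, over all instances, of the factors of the vertices of $F$. It is the relevant quantity when a linear function is optimized over $F$.
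- $\varphi_0(K)$ is the supremum, over all instances with $F\ne\emptyset$, of the least factor of a point of $F$.

A triangle with $y\equiv\frac12$ shows that $2\le\varphi_0(K)\le\varphi(K)$. Theorem 1.1 says that $\varphi_0(K)=2$ when $K$ has no edges.

Let $m(K)$ be the number of matchable sets of $K$, including the empty set. Let $\mu_j(K)$ be the least value of $m(K-U)$ over sets $U$ of at most $j$ vertices. Write $\nu=\nu(K)$ for the matching number and $\tau=\tau(K)$ for the vertex cover number. Our main result says that $\varphi(K)$ is governed by the matchable sets of $K$ itself.

**Theorem 1.2.** *For every graph $K$,*

$$\max\{56^{-\tau}\mu_1(K),\ 2^{\lfloor\nu/7\rfloor}\}\ \le\ \varphi(K)\ \le\ 2\cdot64^{\tau}\mu_1(K).$$

*Moreover, $\mu_1(K)^{1/169}\le\varphi(K)\le2\mu_1(K)^{13}$.*

In particular, the upper bound does not depend on $G$. We can also say exactly when the original factor survives.

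**Theorem 1.3.** *$\varphi(K)=2$ if and only if $K$ has no two disjoint edges.*

Theorem 1.1 asks for just one discrete point, so vertices with large factors do not by themselves rule out an extension of it. The next theorem does, by examples in which $F$ is a single point.

**Theorem 1.4.** *For every graph $K$,*

$$\varphi_0(K)\ \ge\ \max\{152^{-\tau}\mu_2(K),\ 2^{\lfloor\nu/19\rfloor}\}.$$

*If $K$ has three disjoint edges, then $\varphi_0(K)\ge4$. For every positive integer $a$ there is an instance, with $K$ a union of three stars, in which $F$ is a single point whose factor is a multiple of $a$.*

For example, fix $t\ge1$ and allow bounds on the edges at $t$ vertices of an $n$-vertex graph. Our proofs show that the worst factor of a vertex of $F$ is $\Theta(n^{t-1})$, and that for $t\ge3$ all points of $F$ can have factor $\Omega(n^{t-2})$. With $k$ bounded edges, the worst values of both $\varphi$ and $\varphi_0$ are $2^{\Theta(k)}$. The last part of Theorem 1.4 also limits algorithms. If bounds at three vertices are allowed, a point of $F$ cannot always be computed from the data by additions, subtractions, comparisons and divisions by finitely many fixed integers.

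It is known that edge bounds can spoil the integrality properties of matching polyhedra. The closest earlier work is that of Cunningham and Green-Krótki (1986), who showed that the dominant of the perfect matching polytope has facets with arbitrarily large coefficients. Ding, Tan and Zang (2018) characterized the graphs for which Edmonds' system is box-totally dual integral. Vallée (2026) proved a dyadic decomposition theorem for delta-matroid polytopes, a class that contains $Q$, but it involves no edge variables. These results do not quantify discreteness in terms of the graph of bounded edges.

Our examples encode linear equations by side constraints on a network, an idea that goes back to Itai (1978). The upper bound uses uncrossing, as in Edmonds, Lovász and Pulleyblank (1982), and standard properties of bidirected incidence matrices; see Appa and Kotnyek (2006).

Section 2 gives the examples. Section 3 shows that, although arbitrarily many odd-set constraints may be tight at a vertex of $F$, few of them affect its factor. Section 4 derives the upper bounds.

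## 2. Examples with large factors

Both $\varphi$ and $\varphi_0$ are monotone under taking subgraphs. To turn an instance for $K'\subseteq K$ into one for $K$, add the other vertices of $K$ as new vertices with $y_v=0$. Give each other edge of $K$ the bounds $0,1$ if it is already in $G$, and otherwise add it with the bounds $0,0$.

A graph $H$ is *factor-critical* if $H-v$ has a perfect matching for every vertex $v$. These matchings are called *near-perfect*. Start with an odd cycle and repeatedly add odd-length paths that have new interior vertices and join distinct old vertices. The result is 2-connected and factor-critical (Lovász, 1972).

We use the following theorem of Pulleyblank and Edmonds (1974): *if $H$ is 2-connected and factor-critical, then its near-perfect matchings affinely span the hyperplane $z(E(H))=\frac12(|V(H)|-1)$.*

Call $S_0\subset S_1\subset\dots\subset S_t\subseteq V$ a *critical chain* if $|S_0|=1$ and, for each $i\ge1$, the graph $H_i$ obtained from $G[S_i]$ by shrinking $S_{i-1}$ is 2-connected and factor-critical. A vector $h\in\mathbb R^E$ is *neutral* if $Mh=0$ and $h$ vanishes on $E(K)$.

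**Lemma 2.1.** *Let $G\supseteq K$ have a critical chain $S_0,\dots,S_t$. Let $d\in\mathbb Q^E$ vanish on $E(K)$, with $Md$ integral and $d(\gamma(S_i))=0$ for all $i$. Then there are an instance on $G$ and a point $z\in F$ whose factor $q$ makes $qd$ integral. Furthermore:*

(a) *if no nonzero neutral $h$ has $h(\gamma(S_i))=0$ for all $i$, then $z$ is a vertex of $F$;*

(b) *if no nonzero neutral $h$ has $h(\gamma(S_i))\le0$ for all $i$, then $F=\{z\}$.*

**Proof.** Let $\mathcal N_i$ be the set of matchings of $G[S_i]$ that have $\frac12(|S_j|-1)$ edges in $\gamma(S_j)$ for every $j\le i$. We prove two claims by induction on $i$:

- each vertex of $S_i$ is missed by a member of $\mathcal N_i$;
- the differences of members of $\mathcal N_i$ span all vectors on $\gamma(S_i)$ that sum to zero on every $\gamma(S_j)$, $j\le i$.

The case $i=0$ is trivial. A near-perfect matching of $H_i$ meets $S_{i-1}$ in at most one vertex, so a suitable member of $\mathcal N_{i-1}$ extends it to a member of $\mathcal N_i$. One that misses the shrunk vertex can be extended by every member of $\mathcal N_{i-1}$. This proves the first claim, and shows that the span for $i$ contains the span for $i-1$. By the theorem of Pulleyblank and Edmonds, the span for $i$ projects onto all vectors on $E(H_i)$ with sum zero. The second claim follows.

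Now let $\mathcal N$ be the set of matchings of $G$ that have $\frac12(|S_i|-1)$ edges in each $\gamma(S_i)$. Any edge outside $\gamma(S_t)$ can be added to some member of $\mathcal N_t$. Hence $d$ lies in the span of the differences of members of $\mathcal N$.

The average $z^0$ of these matchings is in the relative interior of their convex hull. So $z=z^0+d/L$ lies in $P$ for a sufficiently large multiple $L$ of $|\mathcal N|$. Put $y=Mz$ and $\ell_e=u_e=z^0_e$ for $e\in E(K)$. Then $\Gamma\subseteq\frac1L\mathbb Z$, so $qz\in\Gamma^E$ implies that $qd$ is integral.

Finally, the inequality for each $S_i$ is tight at $z$. Thus for every $z'\in F$ the vector $h=z'-z$ is neutral and has $h(\gamma(S_i))\le0$ for all $i$. This gives (a) and (b). □

**Example 2.2.** Let $G$ have vertices $0,\dots,9$. Its edges are those of the triangles $012$ and $345$, those of the path $1,6,8,9,7,3$, and the three disjoint edges $23,15,67$. The last three form $K$. The sets $S_0=\{1\}$, $S_1=\{1,\dots,5\}$, $S_2=\{1,\dots,7\}$ form a critical chain, since $H_1$ is a 5-cycle with a chord and $H_2$ is a triangle.

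The neutral vectors are the multiples of the vector $h$ below. The table also defines $d$.

| edge | 01 | 12 | 02 | 16 | 68 | 89 | 97 | 73 | 34 | 35 | 45 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $h$ | 1 | 1 | −1 | −2 | 2 | −2 | 2 | −2 | 1 | 1 | −1 |
| $4d$ | 1 | 1 | −1 | −2 | 2 | −2 | 2 | 2 | −1 | −1 | 1 |

Here $Md$ is the unit vector at vertex 7, and $d(\gamma(S_1))=d(\gamma(S_2))=0$. Also $h(\gamma(S_1))=2$ and $h(\gamma(S_2))=-2$. Lemma 2.1(b) gives $\varphi_0\ge4$ for three disjoint edges. If we delete the edge $67$ and omit $S_2$, then Lemma 2.1(a) gives $\varphi\ge4$ for two disjoint edges.

The next construction realizes a given integer matrix. Its odd sets are nested, which lets one star serve two consecutive rows. This sharing is what gives the correct power of $\mu_1$ in Theorem 1.2.

**Lemma 2.3.** *Let $C$ be an integer matrix with $t$ nonzero rows and linearly independent columns. Let $\xi$ be a rational vector with $C\xi$ integral. Put $n_i=\sum_j|C_{ij}|$ for $1\le i\le t$, and $n_0=n_{t+1}=0$. Suppose that $K$ contains either*

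(a) *vertex-disjoint stars with $n_i+n_{i+1}+1$ edges, for $i=0,\dots,t$; or*

(b) *a matching with $t+2\sum_i n_i$ edges.*

*Then some instance for $K$ has a vertex $z$ whose factor $q$ makes $q\xi$ integral. If also $\sum_i2^{-i}C_{ij}=0$ for every $j$, then $F=\{z\}$.*

**Proof.** Take vertices $x_0,\dots,x_t$. For each $i\ge1$, join $x_{i-1}$ to $x_i$ by one path $x_{i-1}p_ix_i$ and by $n_i$ paths of length 3, all with new interior vertices. The middle edges of the latter paths are the *rungs of row $i$*. Let $S_i$ consist of $x_0$ and the vertices of the paths for rows $1,\dots,i$. These sets form a critical chain.

The bounded edges are the edges $p_ix_i$ and the end edges of the paths of length 3. They form disjoint stars that fit into those in (a). For (b), subdivide each bounded edge twice and bound only its middle part. The chain, enlarged by the subdivision vertices, is still critical. By monotonicity we may assume that these bounded edges are all of $K$.

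Allot $|C_{ij}|$ rungs of row $i$ to column $j$, and give them the sign of $C_{ij}$. Arrange the rungs of each column cyclically. Join the second end of each rung to the first end of the next by a path with new interior vertices. This path has length 3 if the two signs agree and length 2 otherwise. The new vertices lie outside $S_t$, so the chain is unaffected.

For each column $j$ we obtain a cycle on which the signs extend to an alternating $\pm1$ vector $h^j$. It satisfies

$$h^j(\gamma(S_i))-h^j(\gamma(S_{i-1}))=C_{ij}.$$

These cycles are vertex-disjoint. The equations at the vertices of degree two force a neutral vector to vanish off the cycles. So the neutral vectors are exactly the combinations $h=\sum_j\eta_jh^j$.

For such an $h$ put $\sigma_i=h(\gamma(S_i))$, so that $\sigma_i-\sigma_{i-1}=(C\eta)_i$. If all $\sigma_i$ vanish, then $\eta=0$. Under the additional hypothesis,

$$0=\sum_{i=1}^t2^{-i}(C\eta)_i=\sum_{i=1}^{t-1}2^{-i-1}\sigma_i+2^{-t}\sigma_t,$$

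so the inequalities $\sigma_i\le0$ already force $\eta=0$.

Choose a rung $f_i$ in each row. The result follows from Lemma 2.1 with

$$d=\sum_j\xi_jh^j-\sum_i(C\xi)_i\,\chi^{\{f_i\}},$$

since $d$ takes the values $\pm\xi_j$ on the connecting paths of column $j$. □

The graph just built has $O(\sum_i n_i)$ vertices. We next relate disjoint stars to matchable sets.

**Lemma 2.4.** *Every graph $K$ contains vertex-disjoint stars with $k_0\ge\dots\ge k_{\tau-1}\ge0$ edges such that, for $j=1,2$,*

$$\mu_j(K)\le8^\tau\prod_{i\ge j}(1+k_i).$$

**Proof.** Let $X$ be a minimum vertex cover. Attach each non-isolated vertex outside $X$ to a neighbour in $X$, minimizing the sum of the squares of the star sizes. Number the centres $x_0,x_1,\dots$ so that the sizes $k_i$ are non-increasing. By minimality, if $x_i$ is adjacent to a leaf of the star of $x_s$, then $k_s\le1+k_i$.

If $\tau\le j$, then $\mu_j(K)=1$. Otherwise delete $x_0,\dots,x_{j-1}$ and consider a matching of the remaining graph. Each remaining centre is uncovered, matched within $X$, or matched to a leaf. Fix these alternatives, and let $Y$ be the set of centres matched to leaves.

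There are at most $2^{|Y|+\tau}$ possibilities for the numbers $r_s$ of covered leaves in the $\tau$ stars. For each possibility that occurs, the number of sets of covered leaves is at most

$$\prod_sk_s^{r_s}\le\prod_{x_i\in Y}(1+k_i)\le\prod_{i\ge j}(1+k_i).$$

The sum of $2^{|Y|}$ over all choices of the alternatives is at most $4^\tau$, and the bound follows. □

**Proof of the first inequality in Theorem 1.2.** Let $a_1\ge\dots\ge a_t\ge1$ be integers. Write $\mathbf e_1,\dots,\mathbf e_t$ for the unit vectors and put $\mathbf e_0=0$. Let $C$ have columns $a_j\mathbf e_j-\mathbf e_{j-1}$, and put $\xi_j=1/(a_j\cdots a_t)$. Then $C\xi=\mathbf e_t$ and $n_i\le a_i+1$. Whenever Lemma 2.3 applies, it gives a vertex with factor at least $a_1\cdots a_t$.

If all $a_i=2$, then condition (b) requires at most $7t$ edges. Hence $\varphi(K)\ge2^{\lfloor\nu/7\rfloor}$.

Now take the stars of Lemma 2.4. Use the indices $i\ge1$ with $k_i\ge5$, and put $a_i=\lfloor(k_i-3)/2\rfloor$. Condition (a) holds, and $1+k_i\le7a_i$. The unused indices $i\ge1$ have $1+k_i<7$. Therefore

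$$\varphi(K)\ge\prod_{i\ge1}\frac{1+k_i}{7}\ge56^{-\tau}\mu_1(K),$$

where the first inequality is trivial if no index is used. □

**Proof of Theorem 1.4.** Let $t\ge2$ and $a_2\ge\dots\ge a_t\ge1$. Put $b_1=0$ and $b_j=2\mathbf e_j-\mathbf e_{j-1}$ for $2\le j\le t$. Let $C$ have columns $a_jb_j-b_{j-1}$ for $2\le j\le t$. These columns are independent and orthogonal to $(2^{-1},\dots,2^{-t})$.

With $\xi_j=1/(a_j\cdots a_t)$ we have $C\xi=b_t$. Whenever Lemma 2.3 applies, it gives a single point whose factor is a multiple of $a_2\cdots a_t$. The case $t=2$ proves the statement about three stars.

If all $a_i=2$, then $\sum_i n_i=9t-12$, and condition (b) requires at most $19(t-1)$ edges. Hence $\varphi_0(K)\ge2^{\lfloor\nu/19\rfloor}$.

In general $n_1\le a_2+1$, and $n_i\le3a_i+3$ for $i\ge2$. In Lemma 2.4 use the indices $i\ge2$ with $k_i\ge13$, and put $a_i=\lfloor(k_i-7)/6\rfloor$. Condition (a) holds, and $1+k_i\le19a_i$. As before,

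$$\varphi_0(K)\ge\prod_{i\ge2}\frac{1+k_i}{19}\ge152^{-\tau}\mu_2(K).$$

Example 2.2 covers three disjoint edges. □

## 3. Tight sets

Throughout this section $z$ is a vertex of $F$, and

$$y_v<1\quad\text{for all }v\in V.\tag{3.1}$$

We remove this assumption in Section 4. Delete the edges with $z_e=0$; adjacency and connectivity refer to the remaining graph. An edge is *fixed* if it is an edge of $K$ at one of its bounds, and *free* otherwise.

Write $z$ as a convex combination, with positive coefficients, of a set $\mathcal N$ of matchings. An odd set $S$ is *tight* if $z(\gamma(S))=\frac12(|S|-1)$; singletons are included. Each $N\in\mathcal N$ leaves exactly one vertex of a tight set unmatched inside that set. We call it the *base* of the set under $N$.

By (3.1), for each vertex $v$ some $N_v\in\mathcal N$ misses $v$. Under $N_v$, the vertex $v$ is the base of every tight set containing it. So tight sets induce factor-critical, and hence connected, graphs.

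Suppose that tight sets $S,T$ share a vertex $v$. Then $N_v$ matches $(S\cap T)-v$ perfectly, so $S\cap T$ and $S\cup T$ are odd. Their inequalities show that both are tight and that no edge joins $S\setminus T$ to $T\setminus S$. Thus

$$\chi^{\gamma(S)}+\chi^{\gamma(T)}=\chi^{\gamma(S\cap T)}+\chi^{\gamma(S\cup T)}.$$

Two sets *cross* if they meet and neither contains the other. Let $\mathcal S$ be a maximal family of pairwise non-crossing tight sets. If a tight set $T$ crosses $S\in\mathcal S$, then $S\cap T$ and $S\cup T$ each cross fewer members of $\mathcal S$ than $T$ does. By induction, the vectors $\chi^{\gamma(S)}$ with $S\in\mathcal S$ span those of all tight sets.

The *children* of a non-singleton $S\in\mathcal S$ are its maximal proper subsets in $\mathcal S$. They partition $S$. The *level* of an edge is the smallest member of $\mathcal S$ containing both its ends. If there is no such member, the edge is *outer*. All matchings in $\mathcal N$ have the same number of edges of a given level.

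Since $z$ is a vertex, its values on the free edges are the unique solution of the following system:

$$Mz=y,\qquad z(\text{edges of level }S)=\tfrac12(\text{number of children of }S-1).\tag{3.2}$$

Here $S$ ranges over the non-singleton members of $\mathcal S$, and the fixed values are moved to the right-hand side. Let $B$ be the coefficient matrix, and let $A$ be its cokernel over $\mathbb Z$. After a change of signs, $A$ is the abelian group with generators $[v]$ and $g_S$ and one relation for each free edge $vw$:

$$[v]+[w]=g_S\ \text{ if }vw\text{ has level }S,\qquad [v]+[w]=0\ \text{ if }vw\text{ is outer}.$$

We call $[v]\in A$ the *class* of $v$. The *type* of a free edge of level $S$ is the set of classes of its ends. It has the form $\{\alpha,g_S-\alpha\}$, so either class determines it.

Let $X$ be a non-empty vertex cover of $K$. A member of $\mathcal S$ is *active* if it meets $X$, and *passive* otherwise. It is *branching* if it has at least two active children. The *lobes* of an active non-singleton set $S$ are the vertex sets of the components induced by the union of its passive children. Each lobe is a union of passive children, and all its edges are free. All lobes, taken over all $S$, are pairwise disjoint and avoid $X$.

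**Lemma 3.3.**

(a) *All vertices of a passive set have the same class.*

(b) *The classes in a lobe of $S$ lie in one set $\{\alpha,g_S-\alpha\}$, called the type of the lobe.*

(c) *If $S$ has exactly one active child, then it has exactly one lobe. If $S$ is branching, then each of its lobes is adjacent to at least two active children.*

(d) *Suppose that $S$ has exactly one active child $T$, and that no fixed edge joins its lobe to $T$. Then every class in $S$ occurs in $T$.*

**Proof.** (a) Let $S$ be passive and $v\in S$. Add the relations of the edges of $N_v\cap\gamma(S)$. The left side is $\sum_{w\in S}[w]-[v]$, and the right side does not depend on $v$.

(b) This follows from (a) and the connectivity of the lobe.

(c) Since $S$ is connected, every lobe is adjacent to an active child. Suppose that a lobe $D$ is adjacent to just one, say $T$. For $x\in T$, the matching $N_x$ matches $D$ within itself, so $T\cup D$ is odd.

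Under any $N\in\mathcal N$, a vertex of $T\cup D$ that is not matched inside $T\cup D$ is the base of $T$ or of $S$. There are at most two such vertices, and so by parity exactly one. Thus $T\cup D$ is tight. It is a union of children of $S$, so the maximality of $\mathcal S$ gives $T\cup D=S$. Both assertions follow.

(d) Let $D$ be the lobe and let $\alpha$ be a class in $D$. All edges of level $S$ are free and have type $\{\alpha,g_S-\alpha\}$. If $g_S-\alpha=\alpha$, then any edge from $D$ to $T$ shows that $\alpha$ occurs in $T$.

Otherwise each edge of level $S$ has exactly one end of class $\alpha$. Suppose that $\alpha$ does not occur in $T$, and let $r$ be the number of passive children of class $\alpha$. For $x\in T$, the matching $N_x$ has exactly $r$ edges of level $S$. For $v\in D$ of class $\alpha$, the matching $N_v$ has exactly $r-1$. This is a contradiction. □

By (a)–(c), the free edges at a non-branching level have at most one type. For a branching set $S$, let $p_S$ be the number of distinct types among its lobes and the free edges of level $S$. Put $p_S=1$ if there are none.

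**Lemma 3.4.** *For every $x_0\in X$,*

$$\prod_{S\text{ branching}}4p_S\ \le\ 64^{|X|-1}\,m(K-x_0).$$

**Proof.** For each lobe $D$ of an active set $S$, choose fixed edges from $D$ to distinct active children of $S$, as many as possible but at most two. Each chosen edge has its end outside $D$ in $X$. We say that $D$ makes a *charge* to that end. Let $c_x$ be the total number of charges to $x$.

Define a weight on the active sets, starting from the singletons.

- Put $W(\{x\})=1+2c_x$.
- If $S$ has just one active child $T$, put $W(S)=W(T)$.
- If $S$ has active children $T_1,\dots,T_h$ with $h\ge2$, number them so that $W(T_1)$ is largest. Put $b_S=\sum_{i\ge2}W(T_i)$ and $W(S)=W(T_1)+3b_S$.

Let $n(S)$ be the number of classes in $S$. Let $r(S)$ be the number of charges to vertices of $S$ made by lobes of proper supersets of $S$. We claim that

$$n(S)+2r(S)\le W(S),\qquad\text{and}\qquad p_S\le b_S\ \text{ if }S\text{ is branching}.\tag{3.5}$$

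This is clear for singletons. Suppose that $S$ has one active child $T$. If its lobe makes a charge, then $r(S)=r(T)-1$ and $n(S)\le n(T)+2$. If it makes none, then $r(S)=r(T)$, and $n(S)=n(T)$ by Lemma 3.3(d).

Suppose that $S$ is branching. Every edge of level $S$ has an end in a lobe or in $T_2\cup\dots\cup T_h$. By Lemma 3.3(c), every lobe has an edge to this union. If that edge is free, the type of the lobe is determined by a class in the union. If it is fixed, the lobe makes a charge to a vertex of the union. Hence

$$p_S\le\sum_{i\ge2}\bigl(n(T_i)+r(T_i)\bigr)\le b_S.$$

Also $n(S)\le\sum_in(T_i)+2p_S$ and $r(S)\le\sum_ir(T_i)$. This proves (3.5).

Let $\Pi(S)$ be the product of $4p_{S'}$ over the branching sets $S'\subseteq S$. We next show that

$$16\,W(S)\,\Pi(S)\le\prod_{x\in X\cap S}16(1+2c_x).\tag{3.6}$$

Only the branching step of the induction needs checking. There $W(S)\le(3h-2)W(T_1)$ and $p_S\le(h-1)\prod_{i\ge2}W(T_i)$. Since $4(h-1)(3h-2)\le16^{h-1}$ for $h\ge2$, we get

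$$16\,W(S)\cdot4p_S\le\prod_{i=1}^h16\,W(T_i),$$

as required.

Multiply (3.6) over the maximal active sets. The one containing $x_0$ has weight at least $1+2c_{x_0}$, so

$$\prod_{S\text{ branching}}4p_S\ \le\prod_{x\in X-x_0}16(1+2c_x)\ \le\ 64^{|X|-1}\prod_{x\in X-x_0}\bigl(1+\lfloor c_x/2\rfloor\bigr).$$

Regard the lobes that make two charges as the edges of a multigraph on $X$. Orient it so that in-degree and out-degree differ by at most one at each vertex. Give each such lobe to its head, and give each lobe that makes one charge to the vertex charged. Then $x$ receives at least $\lfloor c_x/2\rfloor$ lobes, each containing a neighbour of $x$ in $K$.

So $K$ contains vertex-disjoint stars with centres $x\in X$ and $\lfloor c_x/2\rfloor$ edges. Choosing at most one edge from each star other than that of $x_0$ gives distinct matchable sets of $K-x_0$. Thus the last product is at most $m(K-x_0)$. □

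## 4. The upper bounds

Call an integer vector *short* if the absolute values of its entries sum to at most 2. The next lemma is standard, and we include its proof for completeness.

**Lemma 4.1.** *The inverse of a nonsingular matrix with short columns has all entries in $\{0,\pm\frac12,\pm1\}$.*

**Proof.** A row $\pi$ of the inverse is orthogonal to all columns but one. These conditions have the form $\pi_v=\pm\pi_w$ or $\pi_v=0$, and their solution space is a line. Restricting $\pi$ to the coordinates on which $|\pi|$ takes one given nonzero value gives another solution. So $\pi$ is $\theta$ times a $(0,\pm1)$-vector. The remaining column gives $\theta k=1$ with $k\in\{\pm1,\pm2\}$. □

Passing to a nonsingular square submatrix gives two consequences. If an integer vector is a combination of independent short vectors, then the coefficients are half-integers. If the vector is itself short, then the coefficients have absolute value at most 2.

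**Lemma 4.2.** *In the setting of Section 3, the torsion subgroup of $A$ is annihilated by a positive integer $q\le2\prod_{S\text{ branching}}4p_S$.*

**Proof.** If no free edge has level $S$, then $g_S$ generates a free direct summand, which we discard. Eliminating the other generators $g_S$ leaves a group $\mathbb Z^V/\Lambda$.

Let $\mathcal R_0$ consist of the vectors $\mathbf e_v-\mathbf e_w$ with $[v]=[w]$ and the vectors $\mathbf e_v+\mathbf e_w$ for the outer free edges $vw$. For each branching $S$, let $\mathcal R_S$ contain $\mathbf e_v+\mathbf e_w$ for one free edge $vw$ of each type at level $S$. Non-branching levels have at most one type. So $\Lambda$ is generated by $\mathcal R_0$ and the differences within each $\mathcal R_S$.

Let $\mathcal R$ be the disjoint union of all these families, and let $\Lambda'$ be the lattice it generates. If $a\in\mathbb Z^V$ has finite order modulo $\Lambda$, then $2a\in\Lambda'$ by Lemma 4.1. It therefore suffices to show that the torsion subgroup of $\Lambda'/\Lambda$ has order at most $\prod4p_S$.

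Let $t$ be the number of non-empty families $\mathcal R_S$. Let $\psi:\mathbb Z^{\mathcal R}\to\mathbb Z^t$ add the coordinates within each of them, and let $L$ be the lattice of integer linear relations among $\mathcal R$. The natural map $\mathbb Z^{\mathcal R}\to\Lambda'$ takes $\ker\psi$ onto $\Lambda$. Hence

$$\Lambda'/\Lambda\cong\mathbb Z^t/\psi(L).$$

Let $r$ be the rank of $\psi(L)$. If $r=0$, there is no torsion. Otherwise the order of the torsion subgroup divides every $r\times r$ minor of any matrix whose columns lie in $\psi(L)$.

Choose from $\mathcal R$ a basis of its span. Let $\beta$ be the matrix that expresses the other members in this basis. The columns of

$$Z=2\begin{pmatrix}I\\-\beta\end{pmatrix}$$

lie in $L$ and span it over $\mathbb Q$.

A nonzero minor of $\beta$ of order $s$ is, up to sign, a product of $s$ successive pivots. Each pivot is a coefficient of a member of $\mathcal R$ in some basis drawn from $\mathcal R$, so its absolute value is at most 2. Every $r\times r$ minor of $Z$ therefore has absolute value at most $4^r$.

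The matrix $\psi Z$ has rank $r$. By multilinearity in the rows, each of its $r\times r$ minors is a signed sum of at most $\prod p_S$ minors of $Z$. So it has a nonzero such minor of absolute value at most $4^r\prod p_S\le\prod4p_S$. □

**Completion of the proof of Theorem 1.2.** Choose $x_0$ with $m(K-x_0)=\mu_1(K)$. Let $X$ consist of $x_0$ and a minimum vertex cover of $K-x_0$. Let $z$ be a vertex of $F$.

First assume (3.1). By Lemmas 3.4 and 4.2, the torsion of the cokernel of $B$ is annihilated by some

$$q\le2\cdot64^{\tau(K-x_0)}\mu_1(K).\tag{4.3}$$

The columns of $B$ are independent, so its Smith normal form gives an integer matrix $B'$ with $B'B=qI$. Applying $B'$ to (3.2), and restoring the fixed and zero coordinates, gives

$$qz=R\,(1,y,\ell,u)^{\mathsf T}\tag{4.4}$$

for an integer matrix $R$. We can choose $q$ and $R$ to depend only on the support of $z$, the tight bounds and the family $\mathcal S$. For a given $G$ there are thus finitely many such pairs.

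Now drop (3.1). Choose a linear function $c$ whose unique maximizer over $F$ is $z$. For $0<\varepsilon<1$, the instance with data $(1-\varepsilon)(y,\ell,u)$ satisfies (3.1), and its polytope contains $(1-\varepsilon)z$. Let $z^\varepsilon$ be a vertex of this polytope that maximizes $c$.

Along some sequence $\varepsilon\to0$, the points $z^\varepsilon$ converge and have the same pair $q,R$. Their limit lies in $F$ and has value at least $cz$, so it is $z$. Hence (4.3) and (4.4) hold for $z$ too. This proves $\varphi(K)\le2\cdot64^\tau\mu_1(K)$.

It remains to prove the polynomial bounds. We have $\tau(K-x_0)\le2\nu(K-x_0)$ and $2^{\nu(K-x_0)}\le\mu_1(K)$. So (4.3) gives $\varphi(K)\le2\mu_1(K)^{13}$. In the other direction, $\varphi(K)\ge\max\{2,2^{\lfloor\nu/7\rfloor}\}$ implies $2^\nu\le\varphi(K)^{14}$. Therefore

$$\mu_1(K)\le56^{2\nu}\varphi(K)\le2^{12\nu}\varphi(K)\le\varphi(K)^{169}.\qquad\square$$

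**Proof of Theorem 1.3.** Example 2.2 shows that the condition is necessary. Apart from isolated vertices, a graph with no two disjoint edges is a star or a triangle. For a star, $\mu_1=1$ and Theorem 1.2 applies.

Let $K$ be a triangle and let $z$ be a vertex of $F$. If some edge of $K$ is strictly between its bounds, we can drop those bounds and use the result for stars. So assume that $z_e\in\Gamma$ for all $e\in E(K)$.

Write $z$ as a convex combination of matchings with positive coefficients, and group the matchings by their intersection with $E(K)$. A matching uses at most one edge of $K$, so the total weight $\lambda_j$ of each group lies in $\Gamma$. Choose one matching $N_j$ from each group.

Consider the alternating vectors $h$ of the components of $N\mathbin\triangle N_j$, where $N$ is in the group of $N_j$. Each $h$ vanishes on $E(K)$, and $Mh$ is short. Exchanging along the component in $N$ or in $N_j$ shows that $z\pm\varepsilon h\in P$ for small $\varepsilon>0$. Since $z$ is a vertex of $F$, the map $M$ is injective on the span of these vectors.

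This span contains $z-\sum_j\lambda_j\chi^{N_j}$, whose image under $M$ lies in $\Gamma^V$. Express this vector in a basis chosen from the vectors $h$. By Lemma 4.1 the coefficients lie in $\frac12\Gamma$. Hence $2z\in\Gamma^E$. □

We have not tried to optimize the constants. We have also not determined $\varphi_0$ as closely as $\varphi$, since its lower bound involves $\mu_2$ while its upper bound involves $\mu_1$. In particular, we leave open whether $\varphi_0$ is bounded on unions of two stars.
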